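# How Fast Can the Path-Based Response Time Bound for Typed DAG Tasks Be Matched?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. bound the worst-case response time (WCRT) of a typed DAG task with $n$ vertices and $K$ core types by a quantity called NEW-B-2. They compute it in $O(n^{K+2})$ time and ask for much faster approximations. We show that their exponent is nearly optimal for every analysis of equal or better precision. Under the Strong Exponential Time Hypothesis, for fixed $K\ge4$ and with core counts in the input, no safe bound that never exceeds NEW-B-2 can be computed in $O(n^{K-1-\delta})$ time for any $\delta>0$. In contrast, for every fixed $\varepsilon>0$, a safe bound of at most $1+\varepsilon$ times NEW-B-2 can be computed with exponent $O(\log^2K)$. Approximating the value of NEW-B-2 itself has a threshold at $4/3$. Every larger ratio is achievable with exponent $O(\log K)$, while under the Exponential Time Hypothesis every smaller ratio needs exponent $K/\mathrm{polylog}\,K$. Both running times carry large factors depending on $K$ and the accuracy.

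## 1 Introduction

Parallel software for heterogeneous multi-cores is commonly modeled as a *typed DAG task*, in which each vertex runs only on one type of core. A real-time guarantee requires a *safe* bound, that is, a number no smaller than the WCRT $R(G)$ of the task $G$.

Han et al. [1] improved Jaffe's bound [2] by charging each path only for the vertices that can interfere with it. We denote their bound **NEW-B-2** by $B(G)$. They proved that computing it is strongly NP-hard when the number $K$ of types is variable, gave an $O(n^{K+2})$ algorithm, and proposed faster approximation as future work.

Their hardness result concerns one formula. A designer would be equally satisfied with any number $U$ between $R(G)$ and $B(G)$, and such a number might be much easier to compute. This paper studies which guarantees on $U$ force the exponent of $n$ to be nearly linear in $K$.

- **Lower bounds.**
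  - Under the Strong Exponential Time Hypothesis (SETH), $R(G)\le U\le B(G)$ needs exponent at least $K-1$ for each fixed $K\ge4$. The instances have many cores of one type and one core of every other type (Theorem 3.1).
  - Under the Exponential Time Hypothesis (ETH), $B(G)\le U\le\rho B(G)$ with fixed $\rho<4/3$ needs exponent $K/\mathrm{polylog}\,K$, even with one core per type (Theorem 4.2).
- **Algorithms showing that neither precision requirement can be relaxed.**
  - **APX-B-1** gives $B(G)\le U\le(4/3+\varepsilon)B(G)$ with exponent $O(\varepsilon^{-1}\log K)$ (Theorem 5.1).
  - **APX-B-2** gives $R(G)\le U\le(1+\varepsilon)B(G)$ with exponent $O(\varepsilon^{-3}\log^2(K/\varepsilon))$ (Theorem 6.1).

APX-B-2 passes the $4/3$ barrier because it may be smaller than NEW-B-2, so its safety needs a new argument about executions. Both algorithms are deterministic. Their running times contain large factors depending on $K$ and $\varepsilon$, and we do not claim that they are practical.

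## 2 Preliminary

### 2.1 Task Model

A task $G=(V,E,\gamma,c)$ is a DAG with $n$ vertices, one source and one sink. Vertex $v$ has a type $\gamma(v)$ and a rational worst-case execution time (WCET) $c(v)\ge0$. There are $K\ge2$ types, with $M_s\ge1$ cores of type $s$. The core counts are part of the input.

We write $u\prec v$ if $u$ is a proper ancestor of $v$, and use $\mathrm{anc}(v)$ and $\mathrm{des}(v)$ for the proper ancestors and descendants. We write $u\sim v$ if neither $u\prec v$ nor $v\prec u$, so $v\sim v$. A *chain* is a set totally ordered by $\prec$. Transitivity gives

$$x\preceq y\preceq z,\quad v\sim x,\quad v\sim z\quad\Longrightarrow\quad v\sim y.\tag{1}$$

Numerical functions extend to sets by summation, and set-valued functions by union. Running times suppress a factor polynomial in the bit length of the input numbers.

### 2.2 Runtime Behavior

Vertex $v$ becomes eligible at the time $r(v)$ when its last predecessor finishes, and it finishes at $f(v)$. The source is eligible at time $0$. Vertex $v$ runs for a total time in $[0,c(v)]$, in finitely many half-open intervals, on one core of its type at a time.

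Scheduling is work-conserving: an eligible vertex may wait only while all cores of its type are busy. This also applies to vertices of length zero. $R(G)$ is the supremum of the sink's finish time over all such executions. Our results hold with or without preemption.

### 2.3 Existing WCRT Bound

Define

$$w(v)=\frac{c(v)}{M_{\gamma(v)}},\qquad \hat c(v)=c(v)-w(v),\qquad \mathrm{cov}(v)=\{u:\gamma(u)=\gamma(v),\ u\sim v\}.$$

We say that $v$ *covers* the vertices in $\mathrm{cov}(v)$.

**Theorem 2.1 (NEW-B-2 [1]).** *$R(G)\le B(G)$, where $B(G)$ is the maximum over source-to-sink paths $\pi$ of*

$$\widetilde R(\pi)=c(\pi)+w(\mathrm{cov}(\pi)\setminus\pi)=\hat c(\pi)+w(\mathrm{cov}(\pi)).$$

The last expression is monotone in $\pi$, and every chain extends to a source-to-sink path. Hence $B(G)$ is also its maximum over all chains.

## 3 The First Lower Bound

SETH implies that for no $\delta>0$ can satisfiability of CNF formulas with $\nu$ variables and $m$ clauses be decided in $2^{(1-\delta)\nu}\mathrm{poly}(\nu+m)$ time.

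Our reduction uses one type to store the assignment of each group of variables. To apply to every safe analysis, it must turn a satisfying assignment into an actual execution.

**Theorem 3.1.** *Assume SETH, and fix $K\ge4$ and $\delta>0$. No $O(n^{K-1-\delta})$-time algorithm computes, for all tasks and platforms with $K$ types, a number $U$ with $R(G)\le U\le B(G)$.*

*Proof.* Let $k=K-1$ and assume $\delta\le1$. Take a formula with $m\ge2$ clauses. After padding, split its variables into $k$ equal groups. Identify the assignments of a group with $0,\dots,N-1$, where $N=2^{\lceil\nu/k\rceil}$. Put

$$Q=2k(N-1)(m-1)+kN+m,\qquad\Delta=3Q,\qquad\Theta=mk\Delta N+Q.$$

**Construction.** The types are $0,\dots,k$, with $M_1=\dots=M_k=1$. There are $mk$ stages. Stage $i=(j-1)k+s$, where $1\le s\le k$, handles clause $j$ and group $s$.

A stage has one *branch* for each label $\beta\in\{0,\dots,N-1\}$ and each available input bit. The output bit of a branch is $1$ exactly when its input bit is $1$ or $\beta$ satisfies clause $j$. For $s=1$, only input $0$ is available. For $s>1$, the available inputs are the outputs of the preceding stage.

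A branch is a path of three vertices:

- an *entry* of type $0$ and WCET $\Delta\beta$;
- a *gate* of type $s$ and WCET $0$;
- an *exit* of type $0$ and WCET $\Delta(N-\beta)$ plus a bonus.

The bonus is the sum of $N-\beta$ if $j=1$, of $\beta$ if $j=m$, and of the output bit if $s=k$.

For $s<k$, an exit precedes the next stage's entries whose input equals its output. For $s=k$, it precedes all entries of the next stage. The source precedes the first entries, and the last exits precede the sink. Source and sink have type $0$ and WCET $0$.

For $i\le(m-1)k$ and $1\le p<N$, add a *blocker* $z(i,p)$ of WCET $2$, with the type of the gates of stage $i$.

- It succeeds the gates of stage $i$ with label $\beta<p$.
- It precedes the gates of stage $i+k$ with label $\beta\ge p$.
- It also succeeds a private *timer*. This is a type-$0$ successor of the source with WCET $(i+k-1)\Delta N+\Delta(p-1)+Q$.

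Finally, set $M_0=n+c(V)+1$. Type-$0$ vertices never wait, and their total $w$-weight is below $1$.

**If the formula is unsatisfiable, then $B(G)<\Theta$.** A source-to-sink path without blockers chooses one branch in each stage $i$, with some label $\beta_i$. It does not cover $z(i,p)$ when $\beta_i<p\le\beta_{i+k}$.

Put $d_i=\beta_{i+k}-\beta_i$, and let $e$ be the number of clauses whose final output bit is $0$. The bonuses total $kN+\sum_i d_i+m-e$. The covered blockers weigh at most $2\sum_i(N-1-\max\{d_i,0\})$. Therefore

$$\widetilde R(\pi)<\Theta-e-\sum_i|d_i|+1.$$

If all $d_i$ vanish, the labels describe a single assignment, so $e\ge1$. In either case $\widetilde R(\pi)<\Theta$.

For paths through a blocker, assign the following nominal times.

| Vertex | Nominal time |
|---|---|
| source | $0$ |
| entry or gate of stage $i$, label $\beta$ | $(i-1)\Delta N+\Delta\beta$ |
| exit of stage $i$ | $i\Delta N$ |
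| $z(i,p)$ and its timer | $(i+k-1)\Delta N+\Delta(p-1)$ |
| sink | $mk\Delta N$ |

Call the terms containing $\Delta$ the *main part* of a WCET. Along each edge, nominal time increases by at least the main part of the head. Along an edge leaving a blocker, it increases by at least $\Delta$ more. So the main parts on the path total at most $mk\Delta N-\Delta$.

The path contains at most one timer, which adds $Q$. Its bonuses and all blockers together add at most $2Q$. Hence $\widetilde R(\pi)<mk\Delta N+1\le\Theta$.

**If the formula is satisfiable, then $R(G)\ge\Theta$.** Select the path of a satisfying assignment, so that $\beta_i=\beta_{i+k}$. Let *batch $i$* consist of the existing blockers $z(i,p)$ with $p\le\beta_i$ and $z(i-k,p)$ with $p>\beta_i$. The batches partition the blockers.

In each stage, run the selected entry, the batch, the selected gate and the selected exit consecutively, each for its WCET. Bonuses and blockers total $Q$, so this takes time $\Theta$. Batch $i$ starts at a time

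$$t_i\le(i-1)\Delta N+\Delta\beta_i+Q.$$

Every timer of batch $i$ has at least this WCET. Let it run for exactly $t_i$. Give all unselected branch vertices length zero and highest priority. They become eligible only at instants when the single cores are free, so they finish at once.

To check precedence, note that an ancestor $z(i',p)$ of a stage-$i$ entry has $i'+k<i$, and so lies in an earlier batch. A stage-$i$ gate with label at most $\beta_i$ has blocker predecessors only in batch $i-k$. The gates preceding a blocker of batch $i$ either belong to stage $i-k$, or belong to stage $i$ and have labels below $\beta_i$. The latter are unselected.

Thus the selected gate and all of batch $i$ become eligible exactly at $t_i$, and their core stays busy while they wait. The execution is work-conserving and non-preemptive.

**Running time.** The formula is satisfiable exactly when $U\ge\Theta$. The task has $O(mN)$ vertices, $O(mN^2)$ edges and polynomially bounded integer parameters. Since $k-\delta\ge2$, the assumed algorithm decides satisfiability in $2^{(1-\delta/k)\nu}\mathrm{poly}(\nu+m)$ time. ∎

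## 4 The Second Lower Bound

We now consider approximating $B(G)$ itself. A binary constraint system over an alphabet $\Sigma$ consists of constraints $e=(u_e,v_e,\Pi_e)$, where $u_e\ne v_e$ are variables and $\Pi_e\subseteq\Sigma^2$ is the set of allowed pairs.

**Theorem 4.1 (Bafna, Karthik C. S. and Minzer [3]).** *Assume ETH. For every $\delta>0$ there is a constant $C$ with the following property. For systems with $k$ variables and $O(k)$ constraints, no algorithm with running time $\Phi(k)|\Sigma|^{o(k/\log^Ck)}$, $\Phi$ computable, distinguishes satisfiable systems from those in which at most a $\delta$ fraction of the constraints can be satisfied.*

**Theorem 4.2.** *Assume ETH. For every $\rho<4/3$ there is a constant $C$ such that no algorithm with running time $\Phi(K)n^{o(K/\log^CK)}$, $\Phi$ computable, finds $U$ with $B(G)\le U\le\rho B(G)$. This holds even if every $M_s=1$.*

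*Proof.* Choose $\delta$ with $\rho(3/4+2\delta)<1$, and take a system with $m$ constraints from Theorem 4.1. By repeating all constraints, assume $m\ge1/\delta$.

Embed $\Sigma\cup\{*\}$ in a smallest possible space $\mathbb F_2^d$, and let $H$ be the set of affine maps from this space to $\mathbb F_2$. Then $|H|=O(|\Sigma|)$. A random $\chi\in H$ takes independent uniform values at any two distinct points.

Each constraint $e$ has its own type, with the following vertices:

- a *left layer* of vertices $(e,\alpha,\beta)$, where $\alpha\in\Sigma$ and either $(\alpha,\beta)\in\Pi_e$ or $\beta=*$;
- a *right layer* of vertices $(e,\beta')$, where $\beta'\in\Sigma$;
- a blocker $z(e,\chi)$ for each $\chi\in H$.

Blockers have WCET $1$, and all other vertices have WCET $0$.

List the left layers grouped by $u_e$, followed by the right layers grouped by $v_e$. Join consecutive layers completely, except that edges within a left group must preserve $\alpha$, and edges within a right group must preserve $\beta'$.

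Add the edge $(e,\alpha,\beta)\to z(e,\chi)$ when $\chi(\beta)=0$, and the edge $z(e,\chi)\to(e,\beta')$ when $\chi(\beta')=1$. Add a source and a sink, of any of these types, joined to all vertices.

A left vertex covers the blockers of its type with $\chi(\beta)=1$. A right vertex covers those with $\chi(\beta')=0$. Together they cover all blockers of that type if $\beta=\beta'$, and three quarters otherwise. A satisfying assignment therefore gives $B(G)=m|H|$.

Now suppose that at most $\delta m$ constraints can be satisfied, and take any chain. It contains at most one blocker, and deleting that blocker loses at most $|H|$.

The remaining vertices agree within each group. They thus define a left assignment and a right assignment, which we complete arbitrarily. Call $e$ *matched* if the chain meets both its layers with $\beta=\beta'$.

Give each variable its left or right value independently at random. Every matched constraint is satisfied with probability at least $1/4$, so at most $4\delta m$ constraints are matched. Hence

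$$B(G)\le\left(\tfrac34m+\delta m+1\right)|H|\le\left(\tfrac34+2\delta\right)m|H|.$$

The number $U$ distinguishes the two cases. Since $K=m=O(k)$ and $n=O(m|\Sigma|^2)$, Theorem 4.1 applies. ∎

## 5 The First Approximate WCRT Bound

Both algorithms assemble long chains from small pieces. Fix a small rational $\varepsilon>0$, and put

$$\lambda=\lceil\log_2(2K+1)\rceil,\qquad h=\lceil2\lambda/\varepsilon\rceil.$$

### 5.1 Decomposing a Chain

Adjoin symbols $\bot$ and $\top$ below and above all vertices. For $x\prec y$, the *interval* $(x,y)$ is $\{v\in V:x\prec v\prec y\}$.

**Definition 5.1.** A *search tree* in $(x,y)$ is a nonempty binary tree whose nodes, read from left to right, form an increasing chain $Z\subseteq(x,y)$. The root has interval $(x,y)$. If node $z$ has interval $(x',y')$, its child positions have intervals $(x',z)$ and $(z,y')$, and we put

$$X_z=\{v\in(x',y'):v\sim z\}.$$

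The intervals of empty child positions are the *gaps*. Let $a(z,s)$ be the last type-$s$ node in the left subtree of $z$, and $b(z,s)$ the first in its right subtree. A missing node covers nothing.

The sets $X_z$ and the gaps partition $(x,y)$. No vertex in a gap is covered by $Z$, and a vertex of $X_z$ can be covered only from the subtree of $z$. By (1),

$$D_z:=X_z\cap\mathrm{cov}(Z)=X_z\cap\Big(\mathrm{cov}(z)\cup\bigcup_s\mathrm{cov}(a(z,s))\cup\bigcup_s\mathrm{cov}(b(z,s))\Big).\tag{2}$$

**Lemma 5.1.** *Every nonempty chain has a search tree in which each existing $a(z,s)$ and $b(z,s)$ is at most $2\lambda$ edges below $z$.*

*Proof.* Take the first and last vertex of each type. Arrange these at most $2K$ vertices in a tree with at most $\lambda$ levels. Treat each maximal run of remaining vertices recursively, and attach its tree at the corresponding empty position.

Let $z$ be in the top group. If $a(z,s)$ is not in that group, its run lies wholly in the left subtree of $z$. It is then the last type-$s$ vertex of its run, so it lies in the top $\lambda$ levels of that run's tree. The argument for $b(z,s)$ is symmetric, and induction handles the other nodes. ∎

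We call this tree, taken in $(\bot,\top)$, the *canonical tree* of the chain.

A *credit rule* assigns each node a number $\kappa(z)\in[0,w(D_z)]$ that depends only on $z$, $X_z$ and the nodes $a(z,s)$ and $b(z,s)$. Our algorithms fill a table $T$ in order of interval size, with $T=0$ on empty intervals. Writing

$$A(Z)=\hat c(Z)+\sum_{\text{gaps }I}T(I),$$

they ensure that every nonempty interval satisfies

$$\max_Z\Big[A(Z)+\sum_{z\in Z}\kappa(z)\Big]\le T(x,y)\le\max_Z\Big[A(Z)+\sum_{z\in Z}w(D_z)\Big].\tag{3}$$

Both maxima range over search trees in $(x,y)$ with at most $h$ levels.

**Lemma 5.2.** *If (3) holds, then every nonempty chain $C$, with credits taken in its canonical tree, satisfies*

$$\hat c(C)+(1-\varepsilon)\sum_{z\in C}\kappa(z)\le T(\bot,\top)\le B(G).$$

*Proof.* By induction, each interval $I$ contains a chain $C_I$ with $T(I)\le\hat c(C_I)+w(\mathrm{cov}(C_I)\cap I)$. Indeed, take the maximizing tree on the right of (3) and insert the chains of its gaps. The sets counted are disjoint. This proves the upper bound.

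For the lower bound, choose a uniformly random residue modulo $h$. Cut all edges of the canonical tree that enter a depth with this residue. Each piece has at most $h$ levels and is a search tree in the interval of its root.

With probability at least $1-2\lambda/h\ge1-\varepsilon$, none of the $2\lambda$ levels below $z$ is cut. In that case $z$ has the same credit in its piece, by Lemma 5.1. Apply the left side of (3) to the pieces from the bottom up, use $T\ge0$ on the remaining gaps, and take expectations. ∎

### 5.2 Computation Algorithm

A *pattern* is a binary tree shape with at most $h$ levels and a type at every position. There are at most $(K+1)^{2^h}$ patterns. A pattern fixes the positions of all $a(z,s)$ and $b(z,s)$.

For a given interval and pattern, a *history* $\sigma$ assigns vertices to the positions on a downward path from the root. Each vertex must have the prescribed type and lie in the interval determined by the vertices above it. There are at most $(2n)^h$ histories.

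A history determines its last vertex $z_\sigma$ and the corresponding set $X_\sigma$. Let $A_\sigma$ be $\hat c(z_\sigma)$ plus the table values of the gaps directly below $z_\sigma$.

**Theorem 5.1 (APX-B-1).** *For $0<\varepsilon\le1/2$, a number $U$ with $B(G)\le U\le(4/3+\varepsilon)B(G)$ can be computed in time $\Phi(K,\varepsilon)\,n^{O(\varepsilon^{-1}\log K)}$ for a computable $\Phi$.*

*Proof.* Use $\kappa(z)=\frac34w(D_z)$. For each pattern, form a linear program with a variable $p_\sigma\ge0$ for each history. The variables at the root sum to $1$. For each $\sigma$ and each child position present in the pattern, the variables of the extensions of $\sigma$ to that position sum to $p_\sigma$.

For $v\in X_\sigma$ of type $s$, let $\alpha_{\sigma v}$ be the sum of $p_{\sigma'}$ over the extensions $\sigma'$ of $\sigma$ that end at the position of $a(z_\sigma,s)$ with a vertex covering $v$. Define $\beta_{\sigma v}$ likewise for $b(z_\sigma,s)$. Add variables $\xi_{\sigma v}$ with

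$$0\le\xi_{\sigma v}\le p_\sigma,\qquad\text{and}\qquad\xi_{\sigma v}\le\alpha_{\sigma v}+\beta_{\sigma v}\quad\text{if }s\ne\gamma(z_\sigma).$$

Maximize $\sum_\sigma p_\sigma A_\sigma+\frac34\sum_{\sigma,v}\xi_{\sigma v}w(v)$. Let $T(x,y)$ be the best optimum over the feasible patterns. By (2), each search tree gives an integral solution of value $A(Z)+\sum_z\kappa(z)$. This proves the left side of (3).

Conversely, sample a tree from the root down. Extend $\sigma$ to $\sigma'$ with probability $p_{\sigma'}/p_\sigma$, independently at the two children. Each history occurs with probability $p_\sigma$.

Given $\sigma$, the nodes $a(z_\sigma,s)$ and $b(z_\sigma,s)$ cover $v$ independently, with probabilities $\alpha=\alpha_{\sigma v}/p_\sigma$ and $\beta=\beta_{\sigma v}/p_\sigma$. We have

$$1-(1-\alpha)(1-\beta)\ge(\alpha+\beta)-\tfrac14(\alpha+\beta)^2\ge\tfrac34\min\{1,\alpha+\beta\}.$$

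If $s=\gamma(z_\sigma)$, then $v$ is covered with certainty. So the expectation of $A(Z)+\sum_z w(D_z)$ is at least the objective, which proves the right side of (3).

The constraints do not involve $T$. Multiplying the denominators of the optimal basic solutions for the $O(n^2)$ intervals by $4$ and by those of $w$ and $\hat c$ gives a common denominator for the table. Bit lengths therefore stay within the stated time.

Lemma 5.2, applied to an optimal chain, gives $\frac34(1-\varepsilon)B(G)\le T(\bot,\top)\le B(G)$. Output $4T(\bot,\top)/(3(1-\varepsilon))$, and rescale $\varepsilon$ by a constant. ∎

## 6 The Second Approximate WCRT Bound

APX-B-1 loses a quarter because the two sides of a node may cover the same vertex. We now assign each vertex to one side in advance. A small family of such assignments suffices to recover almost all of the time in any execution, provided that the chain is chosen carefully.

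Assume $\varepsilon<1/22$, and put

$$\zeta=\frac{\varepsilon^2}{3},\qquad\eta=\frac{\varepsilon}{K\lambda},\qquad\omega=\frac{\varepsilon^2}{2K},\qquad q=1+\lceil\log_{1+\zeta}\eta^{-2}\rceil.$$

### 6.1 A Nearly Critical Chain

Fix an execution with response time $R$. Define a measure $\mu$, called *work*, on the pairs $(v,t)$ such that $v$ runs at time $t$, with density $1/M_{\gamma(v)}$ in time. The work of $v$ is at most $w(v)$.

The *window* of a vertex $\tau$ is $[r(\tau),f(\tau))$. The windows of a chain $C$ are disjoint. A pair $(v,t)$ is *charged* to $\tau\in C$ if $t$ is in the window of $\tau$ and $\gamma(v)=\gamma(\tau)$. In that case $v\in\mathrm{cov}(\tau)$. The charged work in any set of times is at most the length of that set.

Within its window, $\tau$ either runs or finds all cores of its type busy. The charged work has density at least $1/M_{\gamma(\tau)}$ in the first case and density $1$ in the second. Therefore

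$$\hat c(C)+\mu(\text{charged pairs})\ge\text{total length of the windows of }C.\tag{4}$$

**Definition 6.1.** A triple $(u,t,\ell)$ with $r(u)\le t\le f(u)$ and $0\le\ell\le t$ is *quiet* if the ancestors of $u$ do at most $\varepsilon\ell$ work during $[t-\ell,t]$.

**Lemma 6.1.** *There are a nonempty chain $C$ and a set of charged pairs, called good, with the following properties.*

1. *$\hat c(C)+\mu(\text{good pairs})\ge(1-4\varepsilon)R$.*
2. *If $(v,t)$ is good, $v\prec y\in C$, $0\le\ell\le t$ and $r(y)-t\le\zeta\ell$, then $(v,t,\ell)$ is not quiet.*

*Proof.* Build $C$ backwards, starting from the sink. While the current vertex $x$ is not the source, perform the following step.

Among the quiet triples $(u,t_0,\ell_0)$ with $u\prec x$ and $r(x)-t_0\le\varepsilon\ell_0$, choose one with $\ell_0$ largest. A last-finishing predecessor gives such a triple with $\ell_0=0$, and the maximum exists by compactness.

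Add $u$ to $C$. Keep adding a last-finishing predecessor of the latest vertex until the latest vertex is eligible by time $t_0-\ell_0$. That vertex, which may be $u$, becomes the current vertex.

The intervals $[t_0-\ell_0,t_0]$ of different steps have disjoint interiors, so $\sum\ell_0\le R$. The windows of $C$ miss only times in the intervals $[t_0,r(x)]$, whose total length is at most $\varepsilon R$.

Call a charged pair $(v,t)$ good unless one of the following holds for some step:

- $t\in[r(x)-\varepsilon\ell_0,\ r(x)]$;
- $t\in[t_0-(1+\varepsilon)\ell_0,\ t_0-\ell_0]$;
- $v\prec u$ and $t\in[t_0-\ell_0,\ t_0]$.

Each condition excludes at most $\varepsilon R$ work. Together with (4), this proves property 1.

Suppose that $v,t,y,\ell$ violate property 2. Since $y$ is not the source, there is a step in which either $y=x$, or $y\preceq u$ and $r(y)>t_0-\ell_0$. In both cases $v\prec x$. We claim that $r(x)-t\le\varepsilon\ell$.

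This is immediate if $y=x$. Otherwise $v\prec u$, so $t\le t_0$, and goodness forces $t<t_0-(1+\varepsilon)\ell_0$. Thus $d=r(y)-t$ exceeds $\varepsilon\ell_0$, and

$$r(x)-t\le d+(1+\varepsilon)\ell_0\le3d/\varepsilon\le\varepsilon\ell.$$

So $(v,t,\ell)$ was a candidate in that step, and $\ell\le\ell_0$. Then $t\in[r(x)-\varepsilon\ell_0,r(x)]$, which contradicts goodness. ∎

Intuitively, if the chain depends on a good vertex soon after it runs, then that vertex has ancestors that recently did substantial work. Sampling can find one of these ancestors.

### 6.2 Computation Algorithm

**Lemma 6.2.** *For $P\subseteq V$, one can construct a family $\mathcal S(P)$ of $O_{K,\varepsilon}(n^2)$ subsets of $P$, including $\emptyset$, with the following property. Let $F\subseteq P$, and assign nonnegative masses to any subsets $F'\subseteq F$ with $w(F')>\omega w(P)$. Then some $Y\in\mathcal S(P)$ with $Y\subseteq F$ meets all these subsets except an $\varepsilon$ fraction by mass.*

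*Proof.* We may assume $w(P)>0$. Let $d=\lceil2/(\omega\varepsilon)\rceil$, and let $p$ be the least prime at least $\max\{d,2n/\omega\}$. Allocate $\lfloor p\,w(v)/w(P)\rfloor$ private slots of $\mathbb Z_p$ to each $v\in P$. Each set $F'$ owns at least $\omega p-n\ge\omega p/2$ slots.

For $i,j\in\mathbb Z_p$, form a sample from the owners of slots $i+j,i+2j,\dots,i+dj$. Let $\mathcal S(P)$ contain all subsets of all these samples.

For random $i$ and $j$, the slots are uniform and pairwise independent. By Chebyshev's inequality, the sample misses $F'$ with probability at most $2/(\omega d)\le\varepsilon$. Some sample therefore misses at most an $\varepsilon$ fraction of the mass. Intersect it with $F$. ∎

**Definition 6.2.** A *screen* for $z$ is a set $\mathrm{anc}(y)\setminus\mathrm{des}(Y)$, where $y\in V$ and $Y\in\mathcal S(\mathrm{anc}(y)\setminus\mathrm{anc}(z))$. A *split* $L\subseteq V$ for $z$ is obtained by choosing at most $q$ screens. For each type, $L$ contains either all vertices of that type or exactly those in one of the chosen screens.

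There are $O_{K,\varepsilon}(n^{3q})$ splits for $z$. A split $L$ *counts* a type-$s$ vertex $v\in X_z$ in three cases:

- $s=\gamma(z)$;
- $s\ne\gamma(z)$, $v\in L$, and $a(z,s)$ covers $v$;
- $s\ne\gamma(z)$, $v\notin L$, and $b(z,s)$ covers $v$.

Let $\kappa(z)$ be the largest $w$-weight counted by a split. This is a credit rule. Define $T(x,y)$ to equal the left side of (3), so that (3) holds.

To compute $T(x,y)$, enumerate the patterns and let each history also record a split for each of its vertices. The objective is a sum of terms, each determined by one history: the one ending at $z$, at $a(z,s)$ or at $b(z,s)$. Given a history, its two subtrees can therefore be optimized independently.

Bottom-up maximization over histories computes the table exactly, in time $\Phi(K,\varepsilon)n^{O(qh)}$ for a computable $\Phi$.

### 6.3 WCRT Bound

**Lemma 6.3.** *In the canonical tree of the chain from Lemma 6.1,*

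$$\sum_{z\in C}\kappa(z)\ge\mu(\text{good pairs})-6\varepsilon R(G).$$

*Proof.* We choose a split at every node and bound the good work of the vertices left uncounted. This suffices because the good work of $v$ is at most $w(v)$.

A vertex $v$ with positive good work is covered by $C$, so it lies in exactly one $X_z$. It is always counted if its type $s$ equals $\gamma(z)$. Otherwise, call it *early* if one of its good pairs is charged to the left subtree of $z$, and *late* if not. By (1) and the order of the windows:

- an early $v$ is covered by $a(z,s)$ and has $r(v)<r(z)$;
- a late $v$ is covered by $b(z,s)$, and all its good pairs occur at or after $r(b(z,s))$.

Fix $z$. For each $s\ne\gamma(z)$ such that $b(z,s)$ exists, put $g_s=r(b(z,s))-r(z)$. Let $m_s$ be the good work of the late type-$s$ vertices of $X_z$. Call $s$ *heavy* if $m_s>\eta g_s$.

**Types that are not heavy.** Put all their vertices in $L$. Every early vertex is counted, so type $s$ loses at most $\eta g_s$, and loses nothing if $b(z,s)$ is missing.

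No type-$s$ vertex of $C$ lies between $z$ and $b=b(z,s)$. Hence $g_s\le r(b)-r(b^-)$, where $b^-$ is the previous type-$s$ vertex of $C$, and $r(b^-)=0$ if there is none. These differences sum to at most $R$ for each type. By Lemma 5.1, each $b$ arises from at most $2\lambda$ nodes $z$. The total loss is at most $2\lambda K\eta R=2\varepsilon R$.

**Heavy types.** Let $g$ be the largest $g_s$ among the heavy types at $z$. For $0\le i<q$, put $\theta_i=\eta^2g(1+\zeta)^i$, so that $\theta_{q-1}\ge g$. Let $y_i$ be the last vertex of $C$ with $r(y_i)\le r(z)+\theta_i$, and put

$$P_i=\mathrm{anc}(y_i)\setminus\mathrm{anc}(z),\qquad F_i=\{u\in P_i:f(u)>r(z)\}.$$

Assign each heavy type $s$ to the least $i$ with $\theta_i\ge g_s$. Then $b(z,s)\preceq y_i$. This type uses the screen $\mathrm{anc}(y_i)\setminus\mathrm{des}(Y_i)$, where $Y_i\subseteq F_i$ is empty unless chosen in Case 3 below.

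Every early vertex $v$ is counted. If $v\in L$, it is counted through $a(z,s)$. Suppose $v\notin L$. Since $r(v)<r(z)$, it is not a descendant of $Y_i$. So $v\not\prec y_i$, and hence $v\not\prec b(z,s)$. Also $b(z,s)\not\prec v$, because $v\sim z$. Thus $b(z,s)$ covers $v$.

A late vertex $v$ is lost only if $v\prec y_i$ and it has no ancestor in $Y_i$. When $v\prec y_i$, all its good pairs $(v,t)$ satisfy

$$r(z)+g_s\le t\le r(z)+\theta_i.\tag{5}$$

We bound the work of these vertices in three cases.

*Case 1: $i=0$.* By (5), the loss at $z$ is at most $\eta^2g\le\eta m_{s^*}$, where $s^*$ is a heavy type attaining $g$. Over all nodes, this is at most $\eta R\le\varepsilon R$.

*Case 2: $i\ge1$ and $w(P_i)>K\theta_i/\varepsilon$.* Collect the time intervals $[r(z),r(z)+\theta_i]$ of all such pairs $(z,i)$. The total loss is at most the length of their union. Keep a minimal subfamily with the same union, so that no time lies in three intervals.

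For $u\in P_i$, the first descendant of $u$ in $C$ comes after $z$ and no later than $y_i$. Its eligibility time depends only on $u$ and lies in the interval of $(z,i)$. So each $u$ belongs to at most two retained sets $P_i$, and the union has length at most $2\varepsilon w(V)/K$.

An execution with full WCETs lasts at least the $w$-weight of each type, so $w(V)\le K\,R(G)$. The loss is therefore at most $2\varepsilon R(G)$.

*Case 3: $i\ge1$ and $w(P_i)\le K\theta_i/\varepsilon$.* Take a late $v\prec y_i$ and a good pair $(v,t)$. Put $\ell=t-r(z)$. By (5) and the minimality of $i$, we have $\ell>\theta_i/(1+\zeta)$. Hence $r(y_i)-t\le\theta_i-\ell\le\zeta\ell$.

By Lemma 6.1, the ancestors of $v$ do more than $\varepsilon\ell$ work during $[r(z),t]$. Those that contribute belong to $F_i$, so

$$w(\mathrm{anc}(v)\cap F_i)>\varepsilon\ell\ge\varepsilon\theta_i/2\ge\omega w(P_i).$$

Apply Lemma 6.2 to these sets, with the good work of $v$ as mass. It gives a set $Y_i$ that loses at most an $\varepsilon$ fraction of this work. Each vertex belongs to only one pair $(z,i)$, so the total loss is at most $\varepsilon R$.

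The four losses sum to at most $6\varepsilon R(G)$. ∎

**Theorem 6.1 (APX-B-2).** *For $0<\varepsilon\le1/2$, a number $U$ with $R(G)\le U\le(1+\varepsilon)B(G)$ can be computed in time $\Phi(K,\varepsilon)\,n^{O(\varepsilon^{-3}\log^2(K/\varepsilon))}$ for a computable $\Phi$.*

*Proof.* The table does not depend on any execution. For each execution, Lemmas 5.2, 6.1 and 6.3 give

$$T(\bot,\top)\ge(1-\varepsilon)\big((1-4\varepsilon)R-6\varepsilon R(G)\big).$$

Taking the supremum over executions and using Lemma 5.2 again,

$$(1-11\varepsilon)R(G)\le T(\bot,\top)\le B(G).$$

Output $T(\bot,\top)/(1-11\varepsilon)$, and rescale $\varepsilon$ by a constant. The time bound follows from $qh=O(\varepsilon^{-3}\log^2(K/\varepsilon))$. ∎

## 7 Related Work

The closest work is [1]. Its NP-hardness proof already uses vertices parallel to a path to reward the path's choices, and our blockers build on that idea. He et al. [4] give a linear-time bound for typed DAG tasks and show experimentally that it is nearly as tight as the earlier exponential-time bound. Exact WCRT analyses based on SMT solving exist for untyped [5] and typed [6] tasks. We know of no earlier lower bound for all analyses dominating NEW-B-2, and no earlier constant-factor guarantee relative to it with exponent $o(K)$.

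Computing NEW-B-2 is a special case of maximizing a submodular function over paths. The general problem has been studied by Chekuri and Pál [7], Rohwedder and Zenklusen [8], and Rohwedder [9], with ratios that grow with the instance. Our constant ratio relies on (1), which leaves only two competing nodes for each vertex.

Several techniques are borrowed.

- Grouping variables and scanning clauses follow the SETH reductions of [10] and [11].
- The complementary sets in Section 4 are a form of the partition systems used by Feige [12]. Theorem 4.1 strengthens work of Guruswami et al. [13].
- Top-down rounding on a tree follows Garg, Konjevod and Ravi [14]. The $3/4$ inequality is that of Goemans and Williamson [15], and the random cuts are Baker's shifting technique [16].
- Lemma 6.2 uses two-point sampling [17]. Case 2 of Lemma 6.3 is the covering argument behind the Hardy–Littlewood maximal inequality.

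## 8 Conclusion

Under SETH, for fixed $K\ge4$ and with core counts in the input, no safe analysis that is always as precise as NEW-B-2 can lower the exponent $K+2$ by more than three. Any fixed relative allowance lowers it to $O(\log^2K)$. If the output must also stay above NEW-B-2, then under ETH the threshold for a polylogarithmic exponent is $4/3$.

Two questions remain open. One is whether the exponents of the two algorithms can be made independent of $K$. The other is whether Theorem 3.1 holds with a bounded number of cores of every type.
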